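# Additivity and limit law of the degrees of freedom in Gaussian semiparametric additive monotone regression with regular designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rueda (2013) expressed the degrees of freedom $D$ of a semiparametric additive monotone fit as the rank of a matrix built from the fitted components. This paper studies the size and distribution of that rank. The errors are i.i.d. normal, the number of predictors is fixed, and the monotone components are bounded but otherwise arbitrary. The predictors are random and may be dependent, subject to bounded variation and non-concurvity conditions. The results are conditional on the design, outside a set of designs of vanishing probability.

It is shown that $D$ is a sum of degrees of freedom of univariate isotonic regressions, plus a remainder with polylogarithmic mean and with root mean square at most $n^{1/9}$ times a power of $\log n$. If some component has a derivative that is not almost everywhere zero, then $D$ is asymptotically normal, with mean and variance asymptotic to explicit multiples of $n^{1/3}$. Consequences for variance estimation and for the AIC are derived.

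*Keywords:* additive models, isotonic regression, degrees of freedom, central limit theorem, Akaike information criterion.

## 1. Introduction

Additive monotone models can be fitted by least squares without choosing any smoothing parameter. The complexity of the fit is then decided by the data, and it must be measured before the error variance can be estimated or two models compared.

The model considered here is

$$y_i=\alpha+\sum_{j=1}^p\beta_jx_{ji}+\sum_{j=1}^qh_j(z_{ji})+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with nondecreasing functions $h_j$ and $\varepsilon\sim N(0,\sigma^2I)$. Let $\theta$ be the mean vector and $\theta_j=(h_j(z_{ji}))_{i\le n}$. Let $L_0$ be the column space of $X=(1_n,x_1,\dots,x_p)$, and let $S_j$ be the cone of vectors that are nondecreasing in $z_j$. The least squares estimator is the projection $\widehat\theta=p(y/K)$ onto $K=L_0+S_1+\dots+S_q$. Following Meyer and Woodroofe (2000), its degrees of freedom are $D=D_K(y)=\sum_i\partial\widehat\theta_i/\partial y_i$.

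The main result of Rueda (2013, Lemma 2.2) is that, for almost every $y$,

$$D=\dim(L_0+L_1^y+\dots+L_q^y),\tag{2}$$

where $L_j^y$ is spanned by the indicators of the level sets of the $j$th fitted component. Related rank formulas are due to Kato (2009) and Tibshirani and Taylor (2012), and a very general one to Chen, Lin and Sen (2020). These formulas compute $D$ once the model has been fitted. They do not say how large $D$ is, how it fluctuates, or how it is affected by dependence among the predictors.

More is known in special cases. For $p=0$ and $q=1$, Meyer and Woodroofe (2000) found the order $n^{1/3}$ and a Brownian expression for the leading constant. Groeneboom (2011) evaluated that constant. He also proved a central limit theorem for the number of vertices of the concave majorant of Brownian motion minus a parabola, and sketched its transfer to the Grenander estimator. For general cones and $\theta=0$, central limit theorems are given by Goldstein, Nourdin and Peccati (2017) and Kabluchko (2026). Bellec and Zhang (2021) give upper bounds for the variance of a divergence.

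For additive models on a Cartesian product design, the fit splits exactly into univariate fits (Guntuboyina and Sen (2018); see also Ren (2026)). For random designs, Mammen and Yu (2007) and Cheng (2009) show that smooth, strictly monotone components are estimated, to first order, as well as if the other components were known. This oracle property concerns fitted values. It does not control $D$, since two very close step functions can have very different numbers of steps.

The aim of this paper is to prove an oracle property for $D$ itself. Let $N_j$ be the number of distinct values of the univariate isotonic regression $p(\theta_j+\varepsilon/S_j)$. For fixed $p$ and $q$, bounded $h_j$, and the regular designs defined in section 2, it is shown that

$$D=N_1+\dots+N_q+O_P\big(n^{1/9}(\log n)^C\big).\tag{3}$$

When some $h_j'$ is not almost everywhere zero, this remainder is negligible even against the fluctuations of $D$, which are shown to be normal and of order $n^{1/6}$. The components may have jumps, flat pieces and singular parts. The decomposition (3) and the limit law in model (1) are the contributions of the paper. The first-order constant for one component is that of Meyer and Woodroofe (2000) and Groeneboom (2011).

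Section 2 states the results on degrees of freedom, and section 3 applies them to variance estimation and the AIC. Section 4 discusses their limits. All proofs are in the appendix.

## 2. Degrees of freedom

Formula (2) holds for every design, but (3) cannot. If $z_2=1-z_1$ and there are no ties, then $K=\mathbb R^n$ and $D=n$. Some conditions on the predictors are therefore needed.

The rows of predictors are taken to be independent copies of a vector $(x,z)$ with law $Q$, independent of $\varepsilon$. Each $z_j$ has a continuous distribution. Since only its order matters, it is assumed uniform on $[0,1]$. The conditions on $Q$ are the following.

- **(A1)** The vector $x$ is bounded, and each function $t\mapsto E(x\mid z_j=t)$ has bounded variation.
- **(A2)** For $j\ne k$, the pair $(z_j,z_k)$ has a density of the form $c_{jk}(s,t)=\nu_{jk}([0,s]\times[0,t])$, where $\nu_{jk}$ is a finite signed measure on $[0,1]^2$.
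- **(A3)** There is $\lambda_0>0$ such that, for all $a$, $b$ and all square integrable $g_j$ with $\int g_j=0$,
$$E\Big\{a+x'b+\sum_jg_j(z_j)\Big\}^2\ge\lambda_0\Big(a^2+\|b\|^2+\sum_j\int g_j^2\Big).$$

For example, (A2) and (A3) hold if, on its original scale, $z$ has a positive $C^2$ density on a closed box and $E\operatorname{Var}(x\mid z)$ is positive definite.

A realized design is called *regular*, with constant $C_0$, if it has the next three properties. Here $|A|$ is Lebesgue measure.

**(R1)** For all $m\ge1$, all sets $A,A'\subset[0,1]$ that are unions of at most $m$ intervals, all $j\ne k$ and every column $w$ of $X$,

$$\Big|\#\{i:z_{ji}\in A,\ z_{ki}\in A'\}-n\iint_{A\times A'}c_{jk}\Big|\le C_0\big(\sqrt{n|A||A'|m\log n}+m\log n\big),\tag{4}$$

and, for every $j$,

$$\Big|\sum_iw_i1_A(z_{ji})-nE_Q\{w1_A(z_j)\}\Big|\le C_0\big(\sqrt{n|A|m\log n}+m\log n\big).\tag{5}$$

**(R2)** No $z_j$ has ties, the entries of $X$ are bounded by $C_0$, and the entries of $X'X/n$ are within $C_0\sqrt{\log n/n}$ of their expectations.

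**(R3)** No observation has two $z$-coordinates outside $[n^{-9/10},1-n^{-9/10}]$.

**Lemma 2.1.** *Under (A1) and (A2), there is $C_0=C_0(Q)$ such that the design is regular with probability $1-O(n^{-4/5})$.*

This $C_0$ is fixed from now on. Expectations and variances are taken over $\varepsilon$ with the design held fixed.

**Theorem 2.2.** *Assume (A1)–(A3) and let $B<\infty$. There is $C=C(Q,B)$ such that the following holds for all $n\ge3$, every regular design, and all nondecreasing $h_j$ with $h_j(1)-h_j(0)\le B\sigma$. Put $d=\sum_jEN_j$. Then $d\le Cn^{1/3}$, and:*

*(i)* $\ |ED-d|\le C(\log n)^C$;

*(ii)* $\ E\big(D-\sum_jN_j\big)^2\le C(\log n)^Cd^{2/3}$;

*(iii)* $\ \big|E\|\widehat\theta-\theta\|^2-\sum_jE\|p(\theta_j+\varepsilon/S_j)-\theta_j\|^2\big|\le C\sigma^2(\log n)^C$.

The limit law involves two universal constants. Let $W$ be a two-sided standard Brownian motion. Let $[T_-,T_+]$ be the maximal interval containing $0$ on which the greatest convex minorant of $W(t)+t^2/2$ is linear. Let $U$ be the slope there, and put

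$$V=\frac{W(T_+)-W(T_-)}{T_+-T_-}.$$

Define $(U_\rho,V_\rho)$ in the same way from $\rho W+\sqrt{1-\rho^2}\,W'$, where $W'$ is an independent copy of $W$. Set

$$\kappa=2EU^2,\qquad \tau^2=\int_0^1E\{(U+V)(U_\rho+V_\rho)\}\,d\rho+EU^2-2EV^2.\tag{6}$$

The computations of Groeneboom (2011, Remarks 2.5–2.7) give $\kappa\approx1.32826$. Finally, with $h_j'$ the almost everywhere derivative, put

$$\Gamma_j=\int_0^1\{h_j'(t)/\sigma\}^{2/3}dt,\qquad\Gamma=\sum_j\Gamma_j.$$

**Theorem 2.3.** *Assume (A1)–(A3). Fix $\sigma>0$ and bounded nondecreasing functions $h_j$. Along every sequence of regular designs:*

*(i)* $\ n^{-1/3}ED\to\kappa\Gamma$, $\ n^{-1/3}\operatorname{Var}D\to\tau^2\Gamma$ *and* $\ n^{-1/3}E\|\widehat\theta-\theta\|^2\to\sigma^2\kappa\Gamma/2$. *The constants satisfy $\tau^2\ge\kappa/6>0$.*

*(ii) If $\Gamma>0$, then*

$$\frac{D-ED}{n^{1/6}}\xrightarrow{d}N(0,\tau^2\Gamma)\qquad\text{and}\qquad\frac{D-ED}{\sqrt D}\xrightarrow{d}N(0,\tau^2/\kappa).$$

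**Remark.** Neither the linear terms nor the dependence among the predictors appears in these limits. By Theorem 2.2(i), the centering $ED$ may be replaced by $d$, which involves only univariate problems. The second limit in (ii) does not depend on $Q$, $\sigma$ or the $h_j$.

## 3. Variance estimation and AIC statistics

### 3.1. Variance estimation

Rueda (2013, Lemma 3.1) shows that

$$E\|y-\widehat\theta\|^2/\sigma^2=n-c\,(ED-p-1)-(p+1)\tag{7}$$

for an unknown $c\in[1,2]$ that depends on $\theta$. She recommends the value $1.5$ on the basis of simulations, following the univariate proposal of Meyer and Woodroofe (2000). For $\mu\in[1,2]$, consider

$$\widehat\sigma_\mu^2=\frac{\|y-\widehat\theta\|^2}{n-G},\qquad G=\min\{\mu D-(\mu-1)(p+1),\ n/2\}.$$

The recommended estimator is $\widehat\sigma^2_{1.5}$.

**Corollary 3.1.** *Under the conditions of Theorem 2.3 with $\Gamma>0$:*

*(i) The constant $c$ in (7) tends to $3/2$, and $\|\widehat\theta-\theta\|^2/(\sigma^2D)\to1/2$ in probability.*

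*(ii)* $\ E\widehat\sigma_\mu^2/\sigma^2=1+(\mu-3/2)\kappa\Gamma n^{-2/3}+o(n^{-2/3})$.

Thus $\mu=3/2$ is the only choice that removes the leading bias in this setting.

### 3.2. AIC statistics

The criteria compared by Rueda (2013) have the form

$$AIC_{\lambda,\mu}(K)=-2l(\widehat\theta_K,\widehat\sigma_{K,\mu})+2\lambda D_K(y),$$

where $l$ is the normal log-likelihood. Consider the choice between a linear and a monotone form for the first predictor when the linear form is correct.

Suppose that $h_1=\gamma g$, where $\gamma>0$ and $g$ is a known bounded nondecreasing function with $\int g'>0$. Typically $g(z_1)$ is the predictor on its original scale. Let $K'$ be obtained from $K$ by replacing $S_1$ with the span of $(g(z_{1i}))_{i\le n}$.

**Corollary 3.2.** *Assume (A1)–(A3), with fixed $\sigma$, fixed bounded nondecreasing $h_j$, and $h_1$ as above. For fixed $\lambda>0$ and $\mu\in[1,2]$,*

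$$n^{-1/3}\{AIC_{\lambda,\mu}(K)-AIC_{\lambda,\mu}(K')\}\to(2\lambda-3/2)\kappa\Gamma_1$$

*in probability, jointly over the design and the errors. Hence, with probability tending to one, the criterion prefers the linear form if $\lambda>3/4$ and the monotone form if $\lambda<3/4$.*

Rueda (2013) tried $\lambda=1$ and $\lambda=0.75$, and found that the second value favors complex models. That value lies exactly at the threshold.

## 4. Conclusions and future research

For regular designs, the rank (2) is a sum of univariate counts up to a small remainder. When $\Gamma>0$, this gives its asymptotic mean, variance and distribution.

The results require normal errors with equal weights and fixed $p$ and $q$. Condition (A2) excludes unbounded copula densities, such as that of an untruncated correlated normal pair. When $\Gamma=0$, for instance with step functions, Theorem 2.2 still holds but no limit law is obtained. The exponent $1/9$ in (3) is not claimed to be optimal. It is natural to expect $\tau^2=2^{-2/3}k_2$, where $k_2\approx1.029$ is the variance constant of Groeneboom (2011), but this is not proved here.

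## 5. Appendix

### 5.1. Conventions and Gaussian identities

By rescaling and moving constants into the intercept, take $\sigma=1$ and $0\le h_j\le B$. Write $Z=\varepsilon$, let $Z'$ be an independent copy, and put $Z_\rho=\rho Z+\sqrt{1-\rho^2}Z'$. Matrix norms are Frobenius norms unless marked otherwise.

The letter $C$ denotes constants depending only on $Q$ and $B$, and $\ell$ denotes quantities of the form $C(\log n)^C$. Both may change from line to line. It suffices to consider large $n$.

An event is *overwhelming* if its complement has probability $O(n^{-10})$. The variables estimated on such events below have $L^2$ norm $O(n^2)$, so the complements contribute $O(n^{-3})$ to their expectations. By a union bound, in any fixed ordering of the coordinates it is overwhelming that

$$\Big|\sum_{i\in I}Z_i\Big|\le C\sqrt{\#I\,\log n}\quad\text{for all intervals }I.\tag{8}$$

Let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz with symmetric Jacobian, and put $\delta F=\langle Z,F(Z)\rangle-\operatorname{div}F(Z)$. Let $\phi,\psi$ be locally Lipschitz functions with polynomially bounded gradients. Then

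$$E(\phi\,\delta F)=E\langle\nabla\phi,F\rangle,\qquad E(\delta F)^2=E\|F\|^2+E\|\nabla F\|^2,\tag{9}$$

$$\operatorname{Var}(\operatorname{div}F)\le E\|\nabla F\|^2+E\|(\nabla F)Z\|^2,\tag{10}$$

$$\operatorname{Cov}(\phi(Z),\psi(Z))=\int_0^1E\langle\nabla\phi(Z),\nabla\psi(Z_\rho)\rangle\,d\rho.\tag{11}$$

These are Stein's identity, Theorems 2.1 and 2.2 of Bellec and Zhang (2021), and the classical Gaussian covariance formula.

Let $K$ be any polyhedral cone containing $\theta$, and put $u(z)=p(\theta+z/K)-\theta$. Almost everywhere, $\nabla u$ is an orthogonal projection $P$, with $p(y/K)=Py$ and $D=\operatorname{tr}P$ (Meyer and Woodroofe (2000)). Hence $Pu=PZ$ and $\nabla\langle Z,u\rangle=u+PZ$. By (9),

$$E(\langle Z,u\rangle\,\delta u)=E\|u\|^2+E\|PZ\|^2,\qquad E(\delta u)^2=E\|u\|^2+ED.$$

Since $D=\langle Z,u\rangle-\delta u$, it follows that

$$ED=E\langle Z,u\rangle,\qquad\operatorname{Var}D=\operatorname{Var}\langle Z,u\rangle+ED-E\|u\|^2-2E\|PZ\|^2.\tag{12}$$

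Also $-\operatorname{Cov}(D,\delta u)=ED-E\|PZ\|^2\ge ED-E\|u\|^2\ge0$, the last step because $\|u\|^2\le\langle Z,u\rangle$. The Cauchy–Schwarz inequality gives

$$\operatorname{Var}D\ge\frac{(ED-E\|u\|^2)^2}{ED+E\|u\|^2}.\tag{13}$$

### 5.2. Proof of Lemma 2.1

For $m>n$, (4) and (5) are trivial. For $m\le n$, first take sets whose intervals are unions of cells of the grid of mesh $1/n$. There are at most $(n+1)^{4m}$ such pairs. The summands are bounded, with variance at most $C|A||A'|$ in (4) and $C|A|$ in (5). Bernstein's inequality gives each bound with failure probability at most $2n^{-10m}$. The sum over all sets and all $m$ is $O(n^{-2})$.

A general union of $m$ intervals lies between two such grid sets whose measures differ by at most $2m/n$. Passing to these sets changes the expectations and the right sides by $O(m\log n)$. This proves (R1), where for (5) the positive and negative parts of $w$ are treated separately.

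Hoeffding's inequality gives (R2). Since the $c_{jk}$ are bounded, (R3) fails with probability at most $Cn\cdot n^{-9/5}$. ∎

### 5.3. Two lemmas on a single order cone

In this subsection, $S=\{v:v_1\le\dots\le v_n\}$, the vector $\theta\in S$ has range at most $B$, and $u(z)=p(\theta+z/S)-\theta$. The projection is the vector of slopes of the greatest convex minorant of the cumulative sums, and is also given by the min–max formula (Robertson et al. (1988)). Its Jacobian $P$ averages over the $N$ level sets, called blocks. Put

$$\Psi(z)=\|z\|^2-\operatorname{dist}^2(\theta+z,S)=2\langle z,u(z)\rangle-\|u(z)\|^2.\tag{14}$$

Then $\nabla\Psi=2u$ and $0\le\Psi(z)\le\|z\|^2$.

Write $\|v\|_{BV}$ for the supremum norm plus the total variation. Call a vector $v$ *small* if

$$\|v\|_{BV}\le\ell,\qquad\|v\|\le\ell n^{1/6},\qquad\max_k|v_1+\dots+v_k|\le\ell\sqrt n.$$

**Lemma 5.1.** *Let $0<s\le2$ and $R(s)=E\|u(sZ)\|^2$.*

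*(i)* $\ n^{-1}\sum_iE|n^{1/3}u_i(sZ)|^{5/2}\le Cs^{5/3}$, *and hence* $R(s)\le Cs^{4/3}n^{1/3}$.

*(ii) At noise level one,* $\ 2EN=R(1)+\int_0^1R(s)s^{-2}ds\le Cn^{1/3}$.

*(iii) With overwhelming probability, $u(sZ)$ is small.*

*Proof.* (i) The starting point is the argument of Zhang (2002). For $1\le m\le n-i+1$, the min–max formula bounds the $i$th fitted value by the largest average over the intervals $[a,i+m-1]$ with $a\le i$. Doob's inequality for the reverse martingale of averages gives

$$\|(u_i)_+\|_{L^{5/2}}\le\theta_{i+m-1}-\theta_i+Csm^{-1/2}.\tag{15}$$

A symmetric bound holds for the negative part. Put $M_i=\max_{k\ne i}|\theta_k-\theta_i|/|k-i|$. Take $m=\lceil(s/M_i)^{2/3}\rceil$, or the largest admissible value if that is smaller. This yields

$$E|u_i|^{5/2}\le Cs^{5/3}M_i^{5/6}+Cs^{5/2}\min(i,n+1-i)^{-5/4}.$$

The Hardy–Littlewood inequality for the increments of $\theta$ gives $\#\{i:M_i>t\}\le C/t$. Thus $\sum_iM_i^{5/6}\le Cn^{1/6}$, which proves the first bound. The second follows by Hölder's inequality.

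(ii) Let $\Lambda(s)=E\Psi(sZ)$. By (14), $s\Lambda'=\Lambda+R$, so $(\Lambda/s)'=R/s^2$. Since $\Lambda(s)/s\to0$ as $s\to0$, it follows that $\Lambda(1)=\int_0^1R(s)s^{-2}ds$. By (12), $2EN=\Lambda(1)+R(1)$.

(iii) Isotonic regression preserves order and commutes with the addition of constants, so $\|u\|_\infty\le s\|Z\|_\infty$. As $u$ is the difference of the monotone vectors $\theta+u$ and $\theta$, this also bounds its variation. The norm bound follows from (i) and Gaussian concentration, since $u$ is 1-Lipschitz. By Marshall's (1970) lemma, the largest absolute partial sum of $u$ is at most that of $sZ$. Now apply (8). ∎

The next lemma shows that few blocks change when the noise is perturbed slightly.

**Lemma 5.2.** *Let $\xi\sim N(0,sI)$ have an arbitrary joint law with $Z$, where $n^{-2}\le s\le(\log n)^{-3}$. Let $P$ and $P'$ be the block averaging matrices at $y=\theta+Z$ and at $y+\xi$. Then*

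$$E\|P-P'\|^2+E\|(P-P')Z\|^2\le\ell\sqrt s\,EN.$$

*Proof.* Let $J$ and $J'$ be the sets of jump positions of the two fits. The fit to $y$ jumps between $k$ and $k+1$ exactly when $y$ belongs to

$$A_k=\Big\{y:\max_{a\le k}\bar y_{[a,k]}<\min_{b>k}\bar y_{[k+1,b]}\Big\}.$$

Define $v_i=(i-k)^{-1/2}$ for $i>k$ and $v_i=-(k+1-i)^{-1/2}$ for $i\le k$. Then $\|v\|^2\le C\log n$. The average of $v$ over the $m$ positions after $k$ is at least $m^{-1/2}$, and over the $m$ positions ending at $k$ it is at most $-m^{-1/2}$.

Put $\epsilon=C\sqrt{s\log n}$. By (8), it is overwhelming that every average of $m$ consecutive coordinates of $\xi$ is at most $\epsilon m^{-1/2}$ in absolute value. On this event,

$$y-\epsilon v\in A_k\ \Rightarrow\ k\in J\cap J',\qquad k\in J\cup J'\ \Rightarrow\ y+\epsilon v\in A_k.$$

The Gaussian likelihood ratio therefore gives

$$\begin{aligned}\Pr(k\in J\triangle J')&\le\Pr(y+\epsilon v\in A_k)-\Pr(y-\epsilon v\in A_k)+Cn^{-10}\\&\le2E\{1_{A_k}(y)\,|\sinh(\epsilon\langle v,Z\rangle)|\}+Cn^{-10}.\end{aligned}$$

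Split the expectation on the overwhelming event $|\langle v,Z\rangle|\le C\log n$. Since $\epsilon\log n\le C$, the bound is at most $C\epsilon\log n\Pr(k\in J)+Cn^{-5}$. Summing over $k$ gives $E\#(J\triangle J')\le\ell\sqrt s\,EN$.

Blocks common to the two fits cancel in $P-P'$. Every other block has a point of $J\triangle J'$ inside it or at one of its ends, so each fit has at most $2\#(J\triangle J')$ such blocks. Hence $\|P-P'\|^2\le C\#(J\triangle J')$. On the event (8), also $\|(P-P')Z\|^2\le C\log n\,\#(J\triangle J')$. ∎

### 5.4. Inner products between components

From now on the design is regular. A step function $f$ of $z_j$ gives the vector $(f(z_{ji}))_i$, also denoted by $f$. Conversely, a vector attached to component $j$ is extended to $[0,1]$ by using its value at the nearest $z_{ji}$. The vector is *$j$-small* if it is small when listed in the order of $z_j$. Put $\|f\|_*^2=n\int_0^1f^2$.

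**Lemma 5.3.** *Let $f$ and $g$ be step functions of $z_j$ and $z_k$, with $j\neq k$ and $\|f\|_{BV},\|g\|_{BV}\le\ell$. Let $w$ be a column of $X$.*

*(i)* $\ \big|\langle f,g\rangle-n\iint f(s)g(t)c_{jk}(s,t)\,ds\,dt\big|\le\ell\{1+n^{-1/4}(\|f\|_*+\|g\|_*)^{3/2}\}$.

*(ii)* $\ |\langle f,w\rangle-nE_Q\{wf(z_j)\}|\le\ell\sqrt n$ *and* $\ \big|\|f\|^2-\|f\|_*^2\big|\le\ell(1+\|f\|_*)$.

*(iii) If $f$ is $j$-small, then $|\langle f,w\rangle|\le\ell\sqrt n$ and $|\langle f,g\rangle|\le\ell(1+\|g\|_*)$. If also $g$ is $k$-small, then $|\langle f,g\rangle|\le\ell$.*

*Proof.* (i) By taking positive and negative parts, assume $f,g\ge0$. Let $A_s=\{f>s\}$ and $A_t'=\{g>t\}$ consist of $m(s)$ and $m'(t)$ intervals. Then $\int m(s)\,ds\le\|f\|_{BV}$, and likewise for $g$.

Apply (4) to $A_s\times A_t'$ with $m=m(s)+m'(t)$, and integrate over $0<s<\sup f$ and $0<t<\sup g$. The term $m\log n$ contributes at most $\ell$. For the square root term, use $\sqrt m\le\sqrt{m(s)}+\sqrt{m'(t)}$. The Cauchy–Schwarz and Chebyshev inequalities give

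$$\int\sqrt{|A_s|m(s)}\,ds\le\Big(\|f\|_{BV}\int f\Big)^{1/2}\le\ell n^{-1/4}\|f\|_*^{1/2},$$

$$\int\sqrt{n|A_t'|}\,dt\le\int_0^{\sup g}\min\Big(\sqrt n,\frac{\|g\|_*}{t}\Big)dt\le\sup g+\|g\|_*\log n.$$

Multiply these bounds and add the symmetric term. Since $\|f\|_*,\|g\|_*\le\ell\sqrt n$, this proves (i).

(ii) The same integration applied to (5) bounds the first difference by $\ell\{1+(n\int|f|)^{1/2}\}$. Apply this to $f$, and then to $f^2$ with $w=1_n$.

(iii) By (ii), $\|f\|_*\le\ell n^{1/6}$. Applying (ii) to $f1_{[s,1]}$ with $w=1_n$ gives $\sup_sn|\int_s^1f|\le\ell\sqrt n$. Integration by parts and (A1) now give $n|E_Q\{wf(z_j)\}|\le\ell\sqrt n$, and the first claim follows from (ii). By (A2),

$$n\Big|\iint fg\,c_{jk}\Big|=n\Big|\int\Big(\int_s^1f\Big)\Big(\int_t^1g\Big)\nu_{jk}(ds,dt)\Big|\le\ell\sqrt n\,\sup_t\Big|\int_t^1g\Big|.$$

This is at most $\ell\|g\|_*$ in general, and at most $\ell$ if $g$ is $k$-small. The error in (i) is at most $\ell(1+n^{-1/4}\|g\|_*^{3/2})$. In the two cases this is at most $\ell(1+\|g\|_*)$ and $\ell$, respectively. ∎

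### 5.5. Comparison with the univariate fits

Regard the following vectors as functions of $Z$:

$$u=\widehat\theta-\theta,\qquad u_j=p(\theta_j+Z/S_j)-\theta_j,\qquad f=u-\sum_ju_j.$$

**Lemma 5.4.** *With overwhelming probability,*

$$\|f\|\le\ell,\qquad|\langle Z,f\rangle|\le\ell,\qquad\Big|\|u\|^2-\sum_j\|u_j\|^2\Big|\le\ell.$$

*Proof.* Work on the overwhelming event where each $u_j$ is $j$-small, $\|Z\|_\infty\le C\sqrt{\log n}$ and $\|X'Z\|\le\ell\sqrt n$.

*Step 1: a restricted fit.* Let $\widetilde K\subset K$ be the polyhedron obtained by requiring each monotone component to have range at most $\log n$. It contains $\theta+\sum_ju_j$. Write

$$p(y/\widetilde K)=\theta+\sum_ju_j+\tilde f,\qquad\tilde f=Xb+\sum_jf_j,$$

where $g_j=\theta_j+u_j+f_j\in S_j$ has range at most $\log n$. Move constants into $b$ so that $\int f_j=0$. Then $\|f_j\|_{BV}\le\ell$. Put $\Delta^2=n\|b\|^2+\sum_j\|f_j\|_*^2$.

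The projection inequalities for $\widetilde K$ and $S_j$ give $\|\tilde f\|^2\le\langle Z-\sum_ku_k,\tilde f\rangle$ and $\langle Z-u_j,f_j\rangle\le0$. By Lemma 5.3(iii),

$$\|\tilde f\|^2+\sum_j|\langle Z-u_j,f_j\rangle|\le\Big\langle Z-\sum_ku_k,Xb\Big\rangle-\sum_{j\ne k}\langle u_k,f_j\rangle\le\ell(1+\Delta).\tag{16}$$

Next expand $\|\tilde f\|^2$ and compare each term with its population value, using (R2) and Lemma 5.3(i), (ii). Since $\|f_j\|_*\le\ell\sqrt n$, the total error is at most $C\Delta^2\sqrt{\log n/n}+\ell(1+\Delta)$. By (A3),

$$\|\tilde f\|^2\ge\tfrac12\lambda_0\Delta^2-\ell(1+\Delta).$$

Together with (16), this gives $\Delta\le\ell$. The left side of (16) is therefore at most $\ell$.

*Step 2: the restriction is inactive.* The separate treatment of extreme observations used here appears in Mammen and Yu (2007). Put $\eta=n^{-9/10}$. For $t\le1-\eta$, monotonicity gives

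$$g_j(t)\le\eta^{-1}\int_{1-\eta}^1g_j\le C\sqrt{\log n}+\frac{\Delta}{\sqrt{n\eta}}\le C\sqrt{\log n}.$$

Likewise $g_j(t)\ge-C\sqrt{\log n}$ for $t\ge\eta$.

Let $I$ be the set of observations at which $g_j$ is largest. If $z_{ji}\le1-\eta$ for some $i\in I$, then $\max g_j\le C\sqrt{\log n}$. Otherwise, (R3) shows that $|g_k|\le C\sqrt{\log n}$ on $I$ for every $k\ne j$. Lowering $g_j$ slightly on $I$ is feasible, so the residual vector $Z-Xb+\sum_k(\theta_k-g_k)$ has a nonnegative sum over $I$. As $\|Xb\|_\infty\le\ell/\sqrt n$, this again gives $\max g_j\le C\sqrt{\log n}$.

The minimum is treated in the same way. All ranges are thus strictly below $\log n$ for large $n$. By convexity, the restricted fit equals $\widehat\theta$. Hence $\tilde f=f$ and $\|f\|\le\ell$.

*Step 3: the terms $\langle u_j,f_j\rangle$.* The component $g_j$ is optimal given the others, so

$$g_j=p(\theta_j+Z-e_j/S_j),\qquad e_j=Xb+\sum_{k\ne j}(u_k+f_k).$$

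The segment from $\theta_j+Z$ to $\theta_j+Z-e_j$ splits into finitely many pieces, on each of which the projection is a fixed block averaging matrix. Therefore $f_j=-A_je_j$, where $A_j$ is a convex combination of such matrices and is symmetric.

Block averaging increases none of the three quantities in the definition of a small vector. So $A_ju_j$ is $j$-small. Applying Lemma 5.3(iii) to each term of $e_j$ gives

$$|\langle u_j,f_j\rangle|=|\langle A_ju_j,e_j\rangle|\le\ell.\tag{17}$$

By (16), (17) and Lemma 5.3(iii), every term on the right of the next two identities is at most $\ell$ in absolute value:

$$\langle Z,f\rangle=\langle Z,Xb\rangle+\sum_j\langle Z-u_j,f_j\rangle+\sum_j\langle u_j,f_j\rangle,$$

$$\|u\|^2-\sum_j\|u_j\|^2=\sum_{j\ne k}\langle u_j,u_k\rangle+2\sum_j\Big\langle u_j,Xb+\sum_kf_k\Big\rangle+\|f\|^2.\qquad∎$$

### 5.6. Proof of Theorem 2.2

Lemma 5.1(ii) gives $d\le Cn^{1/3}$. Since $\|u\|,\|u_j\|\le\|Z\|$ always, Lemma 5.4 gives part (iii) and

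$$E\|f\|^2+E\langle Z,f\rangle^2\le\ell.\tag{18}$$

Let $P=\nabla u$, $P_j=\nabla u_j$ and $H=\sum_jP_j$. Then $\nabla f=P-H$ and

$$D-\sum_jN_j=\operatorname{div}f=\langle Z,f\rangle-\delta f.$$

Taking expectations proves (i). By (9) and (18), part (ii) follows once it is shown that

$$\omega^2:=E\|\nabla f\|^2\le\ell d^{2/3}.$$

The matrices $P$ and $P_j$ are orthogonal projections. Hence $\|P\|^2=D$ and $\operatorname{tr}(P_jP_k)\ge0$, so that $\|H\|^2\ge\sum_jN_j$. Expanding $\|P\|^2=\|H+\nabla f\|^2$ and using (i) gives

$$\omega^2\le\ell+2|E\langle H,\nabla f\rangle|.\tag{19}$$

Expand $H=\sum_kH^{(k)}$ and $f=\sum_kf^{(k)}$ entrywise in Hermite polynomials, grouped by total degree $k$. Then

$$E\|H(Z)-H(Z_\rho)\|^2=2\sum_k(1-\rho^k)E\|H^{(k)}\|^2.$$

Take $\rho=1-1/m$ and apply Lemma 5.2 to each $P_j$, with $\xi=Z_\rho-Z$ and $s=2/m$. For $2(\log n)^3\le m\le n$ this gives

$$\sum_{k\ge m}E\|H^{(k)}\|^2\le\ell d\,(m+1)^{-1/2}.\tag{20}$$

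For smaller $m\ge0$, (20) follows from $E\|H\|^2\le qd$. Summing (20) over the lower index gives

$$\sum_{k<m}(k+1)E\|H^{(k)}\|^2\le\ell d\sqrt m.$$

The degree $k$ part of $\nabla f$ has mean square $(k+1)E\|f^{(k+1)}\|^2$. Apply the Cauchy–Schwarz inequality separately to the degrees below $m$ and to the remaining degrees:

$$|E\langle H,\nabla f\rangle|\le(E\|f\|^2)^{1/2}(\ell d\sqrt m)^{1/2}+\omega\,(\ell d/\sqrt m)^{1/2}.$$

With (18) and (19), this gives $\omega^2\le\ell(1+d^{1/2}m^{1/4}+dm^{-1/2})$. The choice $m=\lceil d^{2/3}\rceil$ completes the proof. ∎

### 5.7. Proof of Theorem 2.3

*Step 1: a local limit for one component.* This is the classical argument going back to Brunk (1970), extended to the endpoints of the block. Drop the index $j$ and use the notation of section 5.3. Let $h$ be differentiable at $t_0\in(0,1)$, and put $a=h'(t_0)$ and $i=\lceil nt_0\rceil$. The claim is that

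$$n^{1/3}\big(u_i,(PZ)_i\big)\xrightarrow{d}a^{1/3}(U,V),\tag{21}$$

jointly with the corresponding statement for $Z_\rho$ and $(U_\rho,V_\rho)$.

By (5), the $k$th design point is within $\ell/\sqrt n$ of $k/n$. Hence, for each fixed $T$,

$$\theta_{i+k}-\theta_i=ak/n+o(n^{-1/3})\quad\text{uniformly in }|k|\le Tn^{2/3}.\tag{22}$$

Suppose first that $a>0$, and put $m=(n/a)^{2/3}$. Take the cumulative sum diagram of $y_k-\theta_i$ with origin at index $i$. Divide time by $m$ and height by $\sqrt m$. The result is $W_n+\psi_n$, where $W_n$ is the rescaled noise. The process $W_n$ converges locally in law to $W$, and Kolmogorov's inequality on dyadic ranges gives

$$\sup_t|W_n(t)|/(1+|t|)=O_P(1).\tag{23}$$

The drift $\psi_n$ is convex and nonnegative. By (22), it tends to $t^2/2$ locally uniformly. So $(W_n+\psi_n)(t)/|t|$ is arbitrarily large, with high probability, outside a sufficiently large bounded interval.

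The block containing $i$ corresponds to a supporting line of slope $\sqrt m\,u_i$ that touches the diagram at points $t_-<0\le t_+$. Its value at $0$ lies between $\min(W_n+\psi_n)$ and $0$. Comparison with the diagram at $\pm1$ shows that its slope is tight, and the growth property then shows that $t_\pm$ are tight. In any subsequential limit, taken jointly with $W$, the line supports $W(t)+t^2/2$ at a point of $(-\infty,0]$ and at a point of $[0,\infty)$.

Almost surely no line supports this process at $0$. The limiting slope is therefore $U$, and it remains to check that the contact point on each side is unique. Put

$$M_\pm(v)=\min_{\pm t\ge0}\{W(t)+t^2/2-vt\},$$

so that $M_-(U)=M_+(U)$. The function $M_+$ is concave, so its minimizer is unique except at countably many $v$, which are determined by the right half of $W$. For fixed $v$, the variable $M_-(v)$ is independent of that half. It also has no atoms: it equals the minimum over $t\le-r$ for some rational $r>0$, and each such minimum is $W(-r)$ plus an independent variable. Thus $U$ is almost surely not an exceptional value. The left side is symmetric.

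It follows that $t_\pm$ converge to $T_\pm$. Since $\sqrt m(PZ)_i=\{W_n(t_+)-W_n(t_-)\}/(t_+-t_-)$, this proves (21). The argument applies simultaneously to $Z$ and $Z_\rho$.

Now suppose that $a=0$, and take $m=\lceil Tn^{2/3}\rceil$. Use (15), its symmetric version and (22), and let $T\to\infty$. This gives $n^{1/3}u_i\to0$ in probability. If the block of $i$ has length at most $m$, then $(PZ)_i=u_i+o(n^{-1/3})$ by (22). If it is longer, then $(PZ)_i=O_P(m^{-1/2})$ by (23), which holds uniformly in the scale $m$. Letting $T\to\infty$ proves (21) in this case also.

*Step 2: moments for one component.* Since $PZ=Pu$, Jensen's inequality shows that $PZ$ satisfies the moment bound of Lemma 5.1(i). Products of two of the variables in (21) are thus uniformly integrable when $t_0$ is uniform on $[0,1]$. As $h$ is differentiable almost everywhere, (21) can be integrated over $t_0$. Using scaling for noise levels $s\le1$,

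$$n^{-1/3}R_j(s)\to s^{4/3}\Gamma_jEU^2,\qquad n^{-1/3}E\|P_jZ\|^2\to\Gamma_jEV^2.$$

Similarly, (11) and bounded convergence in $\rho$ give

$$n^{-1/3}\operatorname{Var}\langle Z,u_j\rangle\to\Gamma_j\int_0^1E\{(U+V)(U_\rho+V_\rho)\}\,d\rho.$$

By Lemma 5.1(i), dominated convergence applies to the integral in Lemma 5.1(ii). Together with (12), this yields

$$n^{-1/3}EN_j\to\kappa\Gamma_j,\qquad n^{-1/3}\operatorname{Var}N_j\to\tau^2\Gamma_j.\tag{24}$$

Applying (13) to one order cone with $h(t)=t$ gives $\tau^2\ge(\kappa/2)^2/(3\kappa/2)=\kappa/6$. The limits of $ED$ and of the risk now follow from Theorem 2.2(i) and (iii).

*Step 3: smoothing the counts.* For a function $\phi$ of the noise, write $\phi^s(z)=E\phi(z+\sqrt sZ')$. Put

$$r=n^{-1/20},\qquad Y_j=\frac1r\int_r^{2r}N_j^s\,ds.$$

Apply (10) to $F=u_j-u_j^s$, whose divergence is $N_j-N_j^s$. Jensen's inequality and Lemma 5.2, with $\xi=\sqrt sZ'$, bound its right side by $\ell\sqrt s\,n^{1/3}$. Averaging over $s$ gives

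$$\operatorname{Var}(N_j-Y_j)\le\ell\sqrt r\,n^{1/3}=o(n^{1/3}).\tag{25}$$

Let $\Psi_j$ be the function (14) for component $j$. Its Laplacian is $2N_j$, so the heat equation gives $\partial_s\Psi_j^s=N_j^s$. Therefore

$$Y_j=\frac{\Psi_j^{2r}-\Psi_j^r}{r},\qquad\nabla Y_j=\frac{2(u_j^{2r}-u_j^r)}{r},\qquad\|\nabla^2Y_j\|_{op}\le\frac2r.\tag{26}$$

Let $j\ne k$ and $s,s'\in\{r,2r\}$. Then $E\langle u_j^s(Z),u_k^{s'}(Z_\rho)\rangle=E\langle u_j(\xi),u_k(\xi')\rangle$, where each of $\xi$ and $\xi'$ has i.i.d. centered normal coordinates with variance in $[1,2]$. By Lemmas 5.1(iii) and 5.3(iii), this is at most $\ell$ in absolute value. So (11) and (26) give

$$|\operatorname{Cov}(Y_j,Y_k)|\le\ell r^{-2}=o(n^{1/3}).$$

Put $Y=\sum_jY_j$. Combining the last bound with (24), (25) and Theorem 2.2(ii),

$$n^{-1/3}\operatorname{Var}Y\to\tau^2\Gamma,\qquad\operatorname{Var}(D-Y)=o(n^{1/3}).\tag{27}$$

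This completes the proof of (i).

*Step 4: normality.* Chatterjee (2009, Theorem 2.2) proves the following for a $C^2$ function $Y$ of a standard normal vector with $EY^4<\infty$. The total variation distance from the law of $Y$ to the normal law with the same mean and variance is at most

$$2\sqrt5\,(E\|\nabla Y\|^4)^{1/4}(E\|\nabla^2Y\|_{op}^4)^{1/4}/\operatorname{Var}Y.$$

Bounds of this kind were applied to squared distances from convex sets by Goldstein, Nourdin and Peccati (2017).

By (26), Lemma 5.1(i) and Gaussian concentration, $(E\|\nabla Y\|^4)^{1/4}\le Cn^{1/6}/r$. If $\Gamma>0$, the distance is thus $O(n^{-1/6}r^{-2})=O(n^{-1/15})$. The first limit in (ii) follows from (27). The second follows because $n^{-1/3}D\to\kappa\Gamma$ in probability. ∎

### 5.8. Proof of Corollaries 3.1 and 3.2

Write $RSS=\|y-\widehat\theta\|^2=\|Z\|^2-2\langle Z,u\rangle+\|u\|^2$. By (12) and Theorem 2.3(i),

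$$E\,RSS=n-\tfrac32\kappa\Gamma n^{1/3}+o(n^{1/3}),$$

so $c\to3/2$ when $\Gamma>0$. The gradients of $\langle Z,u\rangle$ and $\|u\|^2$ have norm at most $2\|u\|$. By (11), both variables have variance $O(n^{1/3})$. This proves the rest of Corollary 3.1(i). It also gives, for any $\Gamma\ge0$,

$$RSS=\|Z\|^2-\tfrac32\kappa\Gamma n^{1/3}+o_P(n^{1/3}),\qquad D=\kappa\Gamma n^{1/3}+o_P(n^{1/3}).\tag{28}$$

For Corollary 3.1(ii), write

$$\widehat\sigma_\mu^2=\frac{RSS}n+\frac{RSS}n\cdot\frac G{n-G}.$$

In probability, $RSS/n\to1$ and $n^{2/3}G/(n-G)\to\mu\kappa\Gamma$. These variables are dominated by $\|Z\|^2/n$ and $2\mu n^{-1/3}D$, which converge in $L^2$. Both limits therefore hold in $L^2$, and taking expectations gives (ii).

For Corollary 3.2, the smaller model has linear predictors $(x,g(z_1))$ and monotone predictors $z_2,\dots,z_q$. It inherits (A2). It satisfies (A1), because (A2) shows that $t\mapsto\int g(s)c_{1k}(s,t)\,ds$ has bounded variation. It satisfies (A3), because $g(z_1)$ has positive variance.

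By Lemma 2.1, the design is regular for both models with probability tending to one. Hence (28) holds for $K$, and for $K'$ with $\Gamma-\Gamma_1$ in place of $\Gamma$. If $q=1$, then $K'$ is a subspace of fixed dimension and this is immediate.

Since $G=O_P(n^{1/3})$, in either model and up to a common constant,

$$AIC_{\lambda,\mu}=n\log\frac{RSS}{n-G}+n-G+2\lambda D=n\log\frac{RSS}n+n+2\lambda D+o_P(1).$$

Subtracting the two expressions and using (28) gives the stated limit. ∎
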